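# On IOM(q): Two-Sided Bounds for the Loss of Orthogonality and a Quantitative Faber–Manteuffel Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jia bounded the loss of orthogonality in the incomplete orthogonalization method IOM(q) by a multiple of $\|A-A^H\|$. We prove a bound of the same form, with explicit constants, in which $\|A-A^H\|$ is replaced by the distance $\delta_q(A)$ from $A^H$ to the polynomials in $A$ of degree less than $q$. This distance never exceeds $\|A-A^H\|$ and can be far smaller. Our main result is a converse. If the minimal polynomial of $A$ has degree greater than $q$, then some complex starting vector attains the new bound up to an explicit factor. The factor depends only on $q$ and on a parameter measuring how far the first $q$ steps can stay from breakdown, and not on the order of $A$. This is a quantitative Faber–Manteuffel theorem. For normal matrices the factor improves to $\sqrt{q+1}$; in general the breakdown parameter cannot be removed. Under a smallness condition we also determine the distance between the IOM(q) and Arnoldi bases of an individual run within a factor of three. For normal matrices with spectrum on an analytic arc, and starting vectors whose spectral measure is well spread over the arc, $q=O(\log m)$ then suffices for $m$ steps. Exact arithmetic is assumed.

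**Key words.** unsymmetric, Krylov subspace, IOM(q), FOM, truncated, loss of orthogonality, Faber–Manteuffel theorem

**AMS(MOS) subject classifications.** 65F10, 65F25

## 1 Introduction

Let $A\in\mathbb C^{N\times N}$ be nonsingular, and suppose that we wish to solve
$$Ax=b. \tag{1}$$
The full orthogonalization method (FOM) orthogonalizes each new Krylov vector against all earlier ones. Saad's IOM(q) [15] uses only the last $q$. The same truncated process also supplies the basis in sketched Krylov methods [13].

Jia [7] analyzed the resulting basis vectors $v_i$. His first main result, Theorem 2 of [7], is
$$|v_j^Hv_i|\le c_i\,\|A-A^H\|\,h_{i,i-1}^{-1},\qquad i-j\ge q+1. \tag{2}$$
Here $c_{q+2}=1$, and the later $c_i$ are built recursively from the Hessenberg entries. He also showed that IOM(q) follows FOM while the basis is well conditioned. Saad and Wu [16] compared truncated and full minimal residual methods through the condition number of the basis. Simoncini and Szyld [17] showed that the angle between the new vector and the previous subspace is the decisive quantity. These comparisons take the quality of the basis as given. A priori estimates of that quality are available for perturbed Hermitian recurrences, from Paige [12] to Chen and Trogdon [3] and Chen [2].

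Yet symmetry is not what governs exact truncation. By the Faber–Manteuffel theorem [6], in the formulation of [5, 9], if the minimal polynomial of $A$ has degree greater than $q+1$, then Arnoldi's process reduces to a $(q+1)$-term recurrence for all starting vectors exactly when $A^H=p(A)$ with $\deg p\le q-1$. The known proofs of necessity treat the exact case. We know of no published estimate saying how nearly $A^H$ must be such a polynomial when orthogonality is only nearly preserved.

We prove two main results. The first is (2) with $\|A-A^H\|$ replaced by
$$\delta_q(A)=\min_{\deg p\le q-1}\|A^H-p(A)\|,$$
together with a converse. When the minimal polynomial has degree greater than $q$, the converse shows that any other replacement valid for all starting vectors is at least $(\gamma_q(A)/13)^{4q+4}\delta_q(A)$, where $\gamma_q(A)\in(0,1]$ is the breakdown parameter defined in Section 2. The second is a two-sided estimate for an individual run. It requires a smallness condition, but it avoids the products of reciprocals of $h_{l,l-1}$ that occur in $c_i$.

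Section 2 fixes the notation. Section 3 contains the main results and their consequences for residuals. Section 4 applies them to the choice of $q$, and Section 5 concludes.

## 2 FOM and IOM(q)

Throughout, $q\ge2$ and $n=q+1$. We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal P_k$ for the complex polynomials of degree at most $k$. Let $\mathcal K_k(x,A)=\{p(A)x:p\in\mathcal P_{k-1}\}$.

Given $x^{(0)}$, put $r^{(0)}=b-Ax^{(0)}$, $\beta=\|r^{(0)}\|$ and $v_1=r^{(0)}/\beta$. Step $i$ of IOM(q) computes
$$h_{i+1,i}v_{i+1}=Av_i-\sum_{j=\max\{1,i-q+1\}}^{i}h_{ji}v_j,\qquad h_{ji}=v_j^HAv_i,$$
with $h_{i+1,i}\ge0$ chosen so that $\|v_{i+1}\|=1$. It breaks down if $h_{i+1,i}=0$. Any $q+1$ consecutive vectors are orthonormal.

After $m$ steps we have $AV_m=V_{m+1}\tilde H$, where $V_k=(v_1,\dots,v_k)$ and $\tilde H$ is $(m+1)\times m$. If the square upper part $\tilde H_m$ is nonsingular, the approximate solution is $x^{(0)}+V_m\tilde y$ with $\tilde H_m\tilde y=\beta e_1$. Its residual is
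$$\tilde r^{(m)}=-h_{m+1,m}v_{m+1}\,e_m^H\tilde y. \tag{3}$$

Without truncation we obtain the Arnoldi vectors $u_k=\phi_{k-1}(A)v_1$, the relation $AU_m=U_{m+1}H$, and the FOM residual $r^{(m)}$. The two processes agree during the first $q$ steps.

Let $\pi_k$ be the orthogonal projector on $\mathcal K_k=\mathcal K_k(v_1,A)$, with $\pi_0=0$, and set
$$\theta_k=\|\pi_{k-1}v_k\|,\qquad \Theta_i=(\theta_1^2+\dots+\theta_i^2)^{1/2}.$$
Thus $|v_j^Hv_k|\le\theta_k$ for $j<k$, and $\theta_k=0$ for $k\le q+1$.

For a unit starting vector $v=v_1$ whose first $q$ steps do not break down, define
$$\gamma(v)=\prod_{j=1}^q\frac{h_{j+1,j}}{\|A\|},\qquad \lambda(v)=|v_1^HAv_{q+1}|=h_{q+2,q+1}\,|v_1^Hv_{q+2}|.$$
For other $v$ put $\gamma(v)=\lambda(v)=0$. Thus $\lambda(v)$ is the quantity that (2) bounds by $\|A-A^H\|$ at the first step affected by truncation. With suprema over unit vectors in $\mathbb C^N$, let
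$$\gamma_q(A)=\sup_v\gamma(v),\qquad \lambda_q(A)=\sup_v\lambda(v),\qquad \rho_q(A)=\sup_v\min_{p\in\mathcal P_{q-1}}\|A^Hv-p(A)v\|.$$

The number $\gamma(v)\|A\|^q$ is the distance from $A^qv$ to $\mathcal K_q(v,A)$, which is upper semicontinuous in $v$. Hence $\gamma_q(A)$ is attained. It lies in $[0,1]$, and it is positive exactly when the minimal polynomial of $A$ has degree greater than $q$.

Since $v_{q+1}\perp\mathcal K_q$, and since $p(z)=z$ belongs to $\mathcal P_{q-1}$,
$$\lambda_q(A)\le\rho_q(A)\le\delta_q(A)\le\|A-A^H\|. \tag{4}$$

## 3 Loss of orthogonality and convergence analysis

We begin with an elementary comparison of the two bases.

**Lemma 1** *If $\theta_k<1$ for $k\le i$, then $u_1,\dots,u_i$ exist, and for $k\le i$*
$$v_k=\sqrt{1-\theta_k^2}\,u_k+\pi_{k-1}v_k,\qquad \theta_k\le\|v_k-u_k\|\le\sqrt2\,\theta_k.$$
*Consequently every singular value of $V_i$ is within $\sqrt2\,\Theta_i$ of one.*

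Proof. The vectors $v_1,\dots,v_i$ are independent. Both $v_k$ and $u_k$ arise from $v_1$ through polynomials of degree $k-1$ with positive leading coefficients, which gives the decomposition. Then $\|v_k-u_k\|^2=\theta_k^2+(1-\sqrt{1-\theta_k^2})^2\le2\theta_k^2$, so $\|V_i-U_i\|_F\le\sqrt2\,\Theta_i$. □

The next theorem takes the place of Theorems 2 and 3 of [7].

**Theorem 1** *Assume that $m\ge q+1$ steps of IOM(q) do not break down. Put $a=\|\tilde H\|$ and*
$$c_i=\prod_{l=q+2}^{i-1}\Big(1+\frac{4a}{h_{l,l-1}}\Big).$$

*1. For $q+2\le i\le m+1$ and $j<i$,*
$$|v_j^Hv_i|\le\theta_i\le c_i\,\rho_q(A)\,h_{i,i-1}^{-1}\le c_i\,\delta_q(A)\,h_{i,i-1}^{-1}. \tag{5}$$

*2. If $\omega=(c_{m+1}-1)\rho_q(A)/(4a)<1$, then all singular values of $V_m$ are within $\sqrt2\,\omega$ of one.*

Proof. Write $\rho=\rho_q(A)$. We first show that
$$h_{i+1,i}\,\theta_{i+1}\le\rho+4a\Theta_i,\qquad q+1\le i\le m. \tag{6}$$
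The left side is at most $a$, so we may assume $\rho<a$ and $\Theta_i<1/4$. By Lemma 1,
$$\|A\pi_{i-1}\|\le\|V_i\|\,a\,\|V_{i-1}^+\|\le2.1\,a.$$
Let $P$ be the orthogonal projector on the span of $v_{i-q+1},\dots,v_i$. Then $h_{i+1,i}v_{i+1}=Av_i-PAv_i$ and $\|PAv_i\|\le a$.

Take $x\in\mathcal K_{i-q}$. Then
$$\|Px\|^2=\sum_{k=i-q+1}^i|v_k^Hx|^2\le\Theta_i^2\|x\|^2.$$
Also $\mathcal K_q(x,A)\subset\mathcal K_{i-1}$, so $\|(I-\pi_{i-1})A^Hx\|\le\rho\|x\|$. Therefore
$$h_{i+1,i}|x^Hv_{i+1}|\le|x^HA(I-\pi_{i-1})v_i|+|x^HA\pi_{i-1}v_i|+|x^HPAv_i|\le(\rho+3.1\,a\Theta_i)\|x\|.$$

Any unit vector $y\in\mathcal K_i$ is the sum of such an $x$ and a vector in the range of $P$. We have $y^Hv_{i+1}=x^Hv_{i+1}$ and $1\ge\|(I-P)x\|\ge(1-\Theta_i^2)^{1/2}\|x\|$. Since $(1-\Theta_i^2)^{-1/2}\le1+\Theta_i/7$ for $\Theta_i\le1/4$,
$$h_{i+1,i}\theta_{i+1}\le(\rho+3.1\,a\Theta_i)(1+\Theta_i/7)\le\rho+4a\Theta_i.$$
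This proves (6).

Now let $s_i=\rho+4a\Theta_i$, so that $s_{q+1}=\rho$. From (6) and $\Theta_{i+1}\le\Theta_i+\theta_{i+1}$ we get $s_{i+1}\le s_i(1+4a/h_{i+1,i})$. Hence $s_i\le c_{i+1}\rho$. Part 1 follows from (6) and (4). Part 2 follows from $\Theta_m\le\omega$ and Lemma 1. □

The constants $c_i$ depend only on $\tilde H$, as in (2). The improvement lies in the other factor, which now takes account of $q$. For instance, let $A=S+\mathrm i\varepsilon S^2$ with $S$ Hermitian and $\|S\|=1$. Then $\|A-A^H\|=2\varepsilon$, whereas $p(z)=z-2\mathrm i\varepsilon z^2$ gives $\delta_3(A)\le4\varepsilon^2+2\varepsilon^3$.

We turn to the converse. Exterior products of Krylov vectors and shifted starting vectors both occur in proofs of the exact theorem [5, 6]. The following lemma uses them to produce an estimate independent of $N$.

**Lemma 2** *Let $S\in\mathbb C^{N\times N}$ and $L,M\in\mathbb C^{n\times N}$, with $\|S\|\le1$ and $\|L\|\le1$. Suppose that*
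$$D(w)=\det(Lw,LSw,\dots,LS^{q-1}w,Mw)$$
*satisfies $|D(w)|\le\eta\|w\|^n$ for all $w$. Let $u$ be a unit vector, $G=(Lu,LSu,\dots,LS^qu)$, and $g=|\det G|>0$. Then some $p\in\mathcal P_{q-1}$ satisfies*
$$\|M-Lp(S)\|\le12^n\eta/g^2.$$

Proof. Hadamard's inequality gives $g\le1$. Subtracting $Lp(S)$ from $M$ does not change $D$, and the columns of $G$ form a basis. We may therefore assume that $Mu=\alpha LS^qu$ for a scalar $\alpha$, and it remains to bound $\|M\|$.

Define linear functionals $a_0,\dots,a_q$ and a polynomial $a(x;\cdot)$ by
$$Mx=\sum_{k=0}^qa_k(x)\,LS^ku,\qquad a(x;z)=\sum_{k=0}^qa_k(x)z^k.$$
For $|\zeta|=1$ write $x_\zeta=(S-\zeta I)x$. Then
$$\det(Lu_\zeta,\dots,LS^{q-1}u_\zeta,Mx)=(-1)^q\det G\cdot a(x;\zeta). \tag{7}$$
Indeed, the matrix on the left is $G$ times the coefficient matrix of the polynomials
$$z-\zeta,\ z(z-\zeta),\ \dots,\ z^{q-1}(z-\zeta),\ a(x;z).$$
The first $q$ of these span the elements of $\mathcal P_q$ that vanish at $\zeta$. So the last may be replaced by the constant $a(x;\zeta)$, and (7) follows.

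Taking $x=u_\zeta$ in (7) gives
$$|a(Su;\zeta)-\alpha\zeta^{q+1}|=|D(u_\zeta)|/g\le2^n\eta/g\qquad(|\zeta|=1).$$
By Parseval's identity and the Cauchy–Schwarz inequality,
$$\|Mu_\zeta\|\le|\alpha|+\sum_{k=0}^q|a_k(Su)|\le\sqrt{n+1}\;2^n\eta/g. \tag{8}$$

Next let $\|x\|=1$. The polynomial $t\mapsto D(u_\zeta+tx_\zeta)$ is bounded by $4^n\eta$ on $|t|=1$, so its derivative at zero obeys the same bound. This derivative is a sum of $n$ determinants. One of them is (7) with $x_\zeta$ in place of $x$. Each of the other $q$ has last column $Mu_\zeta$ and $q$ columns of norm at most two. Hence (8) and Hadamard's inequality yield
$$|a(Sx;\zeta)-\zeta a(x;\zeta)|\le\kappa:=\Big(1+\frac{q\sqrt{n+1}}2\Big)\frac{4^n\eta}{g^2}\qquad(|\zeta|=1).$$

Every coefficient of this polynomial in $\zeta$ has modulus at most $\kappa$. Thus $|a_q(x)|\le\kappa$, and $|a_k(x)-a_{k+1}(Sx)|\le\kappa$ for $k<q$. Since $x$ was an arbitrary unit vector and $\|S\|\le1$, downward induction gives $\|a_k\|\le(n-k)\kappa$. Therefore $\|M\|\le n(n+1)\kappa/2$.

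Finally, $\frac{n(n+1)}2\big(1+\frac{(n-1)\sqrt{n+1}}2\big)\le3^n$. The left side equals 18 at $n=3$ and grows by a factor less than three with each increase of $n$. □

We can now prove the main theorem.

**Theorem 2** *Assume that the minimal polynomial of $A$ has degree greater than $q$.*

*1. There is a unit vector $v\in\mathbb C^N$ such that*
$$\gamma(v)\lambda(v)\ge\Big(\frac{\gamma_q(A)}{13}\Big)^{4q+4}\delta_q(A). \tag{9}$$
*In particular,*
$$\Big(\frac{\gamma_q(A)}{13}\Big)^{4q+4}\delta_q(A)\le\lambda_q(A)\le\delta_q(A). \tag{10}$$

*2. If $A$ is normal, then $\lambda_q(A)\ge\delta_q(A)/\sqrt{q+1}$.*

Proof. Part 1. By scaling we may assume $\|A\|=1$. Put $K(v)=(v,Av,\dots,A^qv)$ and
$$\Phi(v,w)=\det\big[K(v)^H(w,Aw,\dots,A^{q-1}w,A^Hw)\big],\qquad \mu=\max_{\|v\|=1}|\Phi(v,v)|.$$

For a unit vector $v$ with $\gamma(v)>0$, write $K(v)=Q_vR_v$, where $Q_v=(v_1,\dots,v_n)$ and $R_v$ is upper triangular. Then
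$$\tau(v):=\det R_v=\prod_{l=1}^qh_{l+1,l}^{\,n-l}\le\gamma(v).$$
The matrix $Q_v^H(v,\dots,A^{q-1}v,A^Hv)$ is upper triangular. Its first $q$ diagonal entries are at most one, and the last has modulus $\lambda(v)$. Hence $|\Phi(v,v)|\le\gamma(v)\lambda(v)$. If $\gamma(v)=0$, then $\Phi(v,\cdot)=0$, and we put $\tau(v)=0$. It therefore suffices to show that $\delta_q(A)\le(13/\gamma_q(A))^{4n}\mu$.

*First application of Lemma 2.* The function $\Phi$ is a homogeneous polynomial of degree $n$ in $\bar v$ and of degree $n$ in $w$. So $\Phi(v,w)$ is the $n$th Fourier coefficient of $t\mapsto\Phi(v+tw,v+tw)$ on $|t|=1$. It follows that $|\Phi(v,w)|\le4^n\mu$ for unit vectors $v,w$.

Fix a unit vector $v$ with $\tau(v)>0$. Apply Lemma 2 with $S=A$, $L=Q_v^H$, $M=Q_v^HA^H$ and base vector $v$. Here $D(w)=\Phi(v,w)/\tau(v)$ and $g=\tau(v)$. We obtain $p_v\in\mathcal P_{q-1}$ with $\|Q_v^H(A^H-p_v(A))\|\le48^n\mu/\tau(v)^3$. The first row of this matrix gives
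$$\|Av-p_v(A)^Hv\|\le48^n\mu/\tau(v)^3. \tag{11}$$

*Removing the dependence on $v$.* Choose a unit vector $u$ with $\gamma(u)=\gamma_q(A)$. In the rest of Part 1, $Q=Q_u=(u_1,\dots,u_n)$, $\tau=\tau(u)$, and the $h_{l+1,l}$ belong to the starting vector $u$. For any $n\times N$ matrix $L$ with $\|L\|\le1$, let
$$D_L(w)=\det(Lw,LA^Hw,\dots,L(A^H)^{q-1}w,LAw),\qquad \Gamma(w)=\det(Q^HK(w)).$$
For unit $v$ we have $|\Gamma(v)|\le\tau(v)$. By (11) and Hadamard's inequality, $|D_L(v)\Gamma(v)^3|\le48^n\mu$. This product is homogeneous of degree $4n$. So for unit $w$ and $|t|=1$,
$$|D_L(u+tw)|\,|\Gamma(u+tw)|^3\le768^n\mu.$$

Take geometric means over $|t|=1$. By Jensen's formula, the geometric mean of the modulus of a polynomial is at least the modulus of its constant coefficient, and at least that of its leading coefficient. The coefficient of $t^n$ in $D_L(u+tw)$ is $D_L(w)$, and $\Gamma(u)=\tau$. Therefore
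$$|D_L(w)|\le768^n\mu/\tau^3\qquad(\|w\|=1). \tag{12}$$

*Second application of Lemma 2.* Let $\ell$ be a unit vector orthogonal to $u_1,\dots,u_q$ with $|\ell^Hu_n|\ge1/\sqrt2$. Take $L=(u_1,\dots,u_q,\ell)^H$, $S=A^H$, $M=LA$ and base vector $u_n$.

For $j\le q$, the entry $u_j^H(A^H)^ku_n=(A^ku_j)^Hu_n$ of $G$ vanishes if $j+k<n$. It equals $h_{j+1,j}\cdots h_{q+1,q}$ if $j+k=n$. Thus $G$ is antitriangular and
$$g=|\ell^Hu_n|\,\tau',\qquad \tau'=\prod_{l=1}^qh_{l+1,l}^{\,l}.$$
Lemma 2 and (12), followed by conjugate transposition, give $p_\ell\in\mathcal P_{q-1}$ with
$$\|(A^H-p_\ell(A))(u_1,\dots,u_q,\ell)\|\le\epsilon:=\frac{2\cdot9216^n\mu}{\tau^3\tau'^2}. \tag{13}$$

Let $p$ be the polynomial belonging to $\ell=u_n$, and put $F=A^H-p(A)$. Then $\|FQ\|\le\epsilon$. Given a unit vector $x$ orthogonal to the columns of $Q$, take $\ell=(u_n+x)/\sqrt2$. The first column in (13) shows that $\|(p-p_\ell)(A)u\|\le2\epsilon$.

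By Cramer's rule for $R_u$ and Hadamard's inequality, each coefficient of $p-p_\ell$ is at most $2\epsilon/\tau$ in modulus. So $\|(p-p_\ell)(A)\|\le2q\epsilon/\tau$, and
$$\|Fx\|\le\sqrt2\,\|F\ell\|+\epsilon\le\sqrt2\,(\epsilon+2q\epsilon/\tau)+\epsilon.$$
Together with $\|FQ\|\le\epsilon$, this yields
$$\delta_q(A)\le\|F\|\le\frac{4n\epsilon}\tau=\frac{8n\cdot9216^n\mu}{\tau^4\tau'^2}.$$
Now $\tau\tau'=\gamma(u)^n$, $\tau\ge\gamma(u)^n$, $8n\le3^n$ and $3\cdot9216<13^4$. This proves (9), and (10) follows from (4).

Part 2. We may assume $\delta_q(A)>0$. Let $z_i$ be the distinct eigenvalues of $A$. The minimax theorem (see [11]) provides weights $\omega_i\ge0$ with sum one such that
$$\delta_q(A)^2=\min_{p\in\mathcal P_{q-1}}\sum_i\omega_i|\bar z_i-p(z_i)|^2.$$
At least $n$ weights are positive, since otherwise interpolation would make this minimum zero.

For index sets with $|I|=n$ and $|J|=q$, let $D_I$ be the determinant with rows $(1,z_i,\dots,z_i^{q-1},\bar z_i)$, $i\in I$, and let $\Delta_J$ be the Vandermonde determinant on $J$. Write $\omega_I=\prod_{i\in I}\omega_i$. The minimum is a ratio of two Gram determinants, so the Cauchy–Binet formula gives
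$$\delta_q(A)^2=\frac{\sum_I\omega_I|D_I|^2}{\sum_J\omega_J|\Delta_J|^2}. \tag{14}$$

Fix $I$ and put $s_I=\sum_{i\in I}|\Delta_{I\setminus i}|$. Let $v=\sum_{i\in I}\sqrt{t_i}\,x_i$, where $x_i$ is a unit eigenvector for $z_i$ and $t_i=|\Delta_{I\setminus i}|/s_I$. Then $A^Hv\in\mathcal K_n(v,A)$, so $\lambda(v)$ is the distance from $A^Hv$ to $\mathcal K_q(v,A)$. The same determinant formula, with weights $t_i$, gives $\lambda(v)=|D_I|/s_I$. Hence
$$|D_I|^2\le\lambda_q(A)^2s_I^2\le n\,\lambda_q(A)^2\sum_{i\in I}|\Delta_{I\setminus i}|^2.$$
Substitute this in (14) and use
$$\sum_I\omega_I\sum_{i\in I}|\Delta_{I\setminus i}|^2=\sum_J\omega_J|\Delta_J|^2\sum_{i\notin J}\omega_i\le\sum_J\omega_J|\Delta_J|^2.$$
The assertion follows. □

**Remarks.**

1. Any quantity that can replace $\|A-A^H\|$ in (2) for all starting vectors is at least $\lambda_q(A)$. So (10) shows that $\delta_q(A)$ is optimal up to a factor independent of $N$.

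2. The case $\lambda_q(A)=0$ gives the necessity part of the Faber–Manteuffel theorem. The estimate (10) is linear in the defect and uses only the single entry $v_1^HAv_{q+1}$.

3. Since $\|AA^H-A^HA\|\le2\|A\|\delta_q(A)$, the theorem also bounds the worst-case loss from below in terms of the nonnormality of $A$.

4. Testing on $q+1$ eigenvalues, as in Part 2, follows the approach of Liesen and Tichý [10] to worst-case GMRES. Averaging with squared determinants is the idea of volume sampling [4].

The next example shows that, for nonnormal matrices, the factor in (10) cannot be replaced by a function of $q$ alone.

**Example.** For $0<\varepsilon<1$ take Toh's matrix [18]
$$T=\begin{pmatrix}1&\varepsilon&0&0\\0&-1&1/\varepsilon&0\\0&0&1&\varepsilon\\0&0&0&-1\end{pmatrix}.$$
It satisfies
$$T^2=I+e_1e_3^H+e_2e_4^H,\qquad T^3=T+e_1e_3^H-e_2e_4^H+\varepsilon e_1e_4^H.$$
The $(1,3)$ and $(2,4)$ entries show that
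$$\|cT^3+f(T)\|\ge|c|\qquad(f\in\mathcal P_2). \tag{15}$$

Suppose that $\|x\|,\|y\|\le1$ and $y^HT^kx=0$ for $k=0,1,2$. Then $|y_2x_3|\le2\varepsilon$ and $\bar y_1x_3=-\bar y_2x_4$. Consequently $|y_1x_3|^2=|y_1x_4|\,|y_2x_3|\le2\varepsilon$, and
$$|y^HT^3x|\le2\sqrt{2\varepsilon}+\varepsilon\le4\sqrt\varepsilon. \tag{16}$$

Let $W$ be the diagonal matrix of the five fifth roots of unity, and put
$$A_t=t^4T\oplus(I+t^3W),\qquad q=8.$$
For small $t>0$ the minimal polynomial of $A_t$ has degree nine. The eight polynomials $t^{-4k}z^k(z-1)^4$ and $t^{-3k}z^3(z-1)^k$, $0\le k\le3$, form a basis of $\mathcal P_7$. As $t\to0$, their values at $A_t$ converge to the independent matrices
$$T^k\oplus0\ \ (k\le2),\qquad T^3\oplus W^4,\qquad 0\oplus W^k\ \ (k\le3).$$
Call the span of these limits $\mathcal S$. Since $W^H=W^4$,
$$t^{-3}\big(A_t^H-3A_t^2+2A_t^3\big)\to0\oplus W^4.$$

Hence $t^{-3}\delta_8(A_t)$ tends to the distance from $0\oplus W^4$ to $\mathcal S$. By (15) and the orthogonality of $I,W,\dots,W^4$ in the trace inner product, this distance is at least $\min_c\max\{|c|,|1-c|\}=1/2$.

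On the other hand, $\rho_8(A_t)$ is the maximum of $|y^HA_t^Hx|$ over unit vectors with $y\perp\mathcal K_8(x,A_t)$. Any limit $(x,y)$ of such pairs satisfies $y^HZx=0$ for all $Z\in\mathcal S$. In particular $y^H(0\oplus W^4)x=-y^H(T^3\oplus0)x$, and (16) applies to the first blocks of $x$ and $y$. Therefore
$$\limsup_{t\to0}\frac{\lambda_8(A_t)}{\delta_8(A_t)}\le\limsup_{t\to0}\frac{\rho_8(A_t)}{\delta_8(A_t)}\le8\sqrt\varepsilon,$$
which can be made arbitrarily small.

We now consider an individual run, for which the constants $c_i$ in (5) grow exponentially with $i$. Assume that $m\ge q+1$ steps of Arnoldi's process do not break down.

For a matrix $Y$, let $[Y]_k$ retain the entries $y_{ij}$ with $j-i\ge k$ and set the others to zero. Then $E=[H]_q$ is the part of $H$ outside the band of IOM(q). For an upper triangular matrix $X$ of order $m+1$, with leading $m\times m$ block $X'$, put
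$$\mathcal C(X)=HX'-XH.$$

Since $H$ is Hessenberg, $\mathcal C$ maps the space $\{X:X=[X]_{q+1}\}$ into the space $\{Z:Z=[Z]_q\}$ of $(m+1)\times m$ matrices. These spaces have the same dimension. Column $j$ of $\mathcal C(X)$ determines column $j+1$ of $X$ from the earlier columns, so this restriction $\mathcal T$ is invertible. Define
$$X_0=-\mathcal T^{-1}E,\qquad \xi=\|X_0\|_F,\qquad \chi=\|\mathcal T^{-1}\|,$$
where the operator norm is induced by the Frobenius norm. The number $\chi$ is a banded analogue of the Krylov basis condition number of Carpraux, Godunov and Kuznetsov [1].

**Theorem 3** *Assume that $m\ge q+1$ steps of Arnoldi's process do not break down.*

*1. If $50\chi\|H\|\xi\le1$, then $m$ steps of IOM(q) do not break down, and*
$$\|V_{m+1}-U_{m+1}(I+X_0)\|_F\le25\chi\|H\|\xi^2.$$
*In particular,*
$$\tfrac12\xi\le\|V_{m+1}-U_{m+1}\|_F\le\tfrac32\xi. \tag{17}$$

*2. We have $\xi\le\chi\sqrt{m-q}\,\rho_q(A)$.*

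*3. If $A$ is normal, then $\chi\le\sqrt m\,\max|\phi_k[z,z']|$. The maximum of these divided differences is over $1\le k\le m$ and all pairs of eigenvalues $z,z'$, with $\phi_k[z,z]=\phi_k'(z)$.*

Proof. Part 1. From $\|\mathcal C(X)\|_F\le2\|H\|\|X\|_F$ we get $2\chi\|H\|\ge1$, and hence $\xi\le1/25$. Let $\mathcal B$ be the set of upper triangular $X$ with real diagonal, zero first column and $\|X\|_F\le2\xi$. On $\mathcal B$ we have $\|(I+X)^{-1}\|\le25/23$.

For $X\in\mathcal B$, define $Y=Y(X)$ by
$$y_{ii}=-\tfrac12(X^HX)_{ii},\qquad y_{ij}=-(X^HX)_{ij}\quad(1\le j-i\le q),$$
with all other entries zero. Put
$$\Psi(X)=Y-\mathcal T^{-1}\Big(E+\big[\mathcal C(Y)-(I+X)^{-1}X\,\mathcal C(X)\big]_q\Big).$$
Since $\|Y\|_F\le\|X\|_F^2$,
$$\|\Psi(X)-X_0\|_F\le2\chi\|H\|\Big(2+\frac{25}{23}\Big)\|X\|_F^2\le25\chi\|H\|\xi^2\le\xi/2. \tag{18}$$
Thus $\Psi$ maps the compact convex set $\mathcal B$ continuously into itself. By Brouwer's theorem it has a fixed point $X$.

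Let $R=I+X$. This matrix has positive diagonal and first column $e_1$. On the diagonals $0,\dots,q$ the fixed point agrees with $Y$. So $R^HR=I+X+X^H+X^HX$ agrees with $I$ wherever $|i-j|\le q$.

Next, the matrix
$$\hat H=R^{-1}HR'=H+\mathcal C(X)-R^{-1}X\,\mathcal C(X)$$
is Hessenberg with positive subdiagonal. Since $[\mathcal C(X)]_q=\mathcal T(X-Y)+[\mathcal C(Y)]_q$, the fixed point equation says that $[\hat H]_q=0$.

The columns $\hat v_j$ of $U_{m+1}R$ therefore have three properties. The first is $v_1$; any $q+1$ consecutive ones are orthonormal; and $A\hat v_j$ is a combination of $\hat v_{\max\{1,j-q+1\}},\dots,\hat v_{j+1}$ with positive last coefficient. By induction they are the vectors of IOM(q). Part 1 now follows from (18).

Part 2. Only the columns $j=q+1,\dots,m$ of $E$ can be nonzero. Column $j$ has norm $\max|x^HAu_j|$ over unit vectors $x\in\mathcal K_{j-q}$. As $u_j\perp\mathcal K_q(x,A)$, this is at most $\rho_q(A)$.

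Part 3. Let $\mathcal TX=Z$, put $F=U_{m+1}ZU_m^H$, and let $d_k$ be the columns of $U_{m+1}X$. Then $d_1=0$ and
$$H_{k+1,k}\,d_{k+1}=Ad_k-\sum_{j\le k}H_{jk}d_j-Fu_k.$$
Differentiating the recurrence for the polynomials $\phi_k$ shows that $d_{k+1}$ is the derivative of $\phi_k(A-tF)v_1$ at $t=0$.

In an orthonormal eigenbasis of $A$, with eigenvalues $z_i$, the derivative of $\phi_k(A-tF)$ has entries $-\phi_k[z_i,z_j]F_{ij}$. Hence $\|d_{k+1}\|\le\max|\phi_k[z,z']|\,\|Z\|_F$. Summing the squares over $k$ completes the proof. □

We next transfer these results to residuals. Part 1 below is an angle comparison of the kind developed in [17]. What is added here is that Theorems 1 and 3 bound the angle, and that Part 2 gives a converse.

**Theorem 4** *1. Assume that $m$ steps of IOM(q) do not break down, that $\theta=\theta_{m+1}<1$, and that the FOM approximation exists at step $m$. Put $t=\|r^{(m)}\|/\|r_G^{(m-1)}\|$, where $r_G^{(m-1)}$ is the GMRES residual. If $\theta t<\sqrt{1-\theta^2}$, then the IOM(q) approximation exists and*
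$$\left|\frac{\|r^{(m)}\|}{\|\tilde r^{(m)}\|}-\sqrt{1-\theta^2}\right|\le\theta t. \tag{19}$$
*If the field of values of $A$ is at distance $\nu>0$ from zero, then $t\le\|A\|/\nu$.*

*2. Under the assumption of Theorem 2, let $r^{(0)}$ be a nonzero multiple of the vector $v$ in (9). If both approximations exist at step $q+1$, then*
$$\|\tilde r^{(q+1)}-r^{(q+1)}\|\ge\Big(\frac{\gamma_q(A)}{13}\Big)^{4q+4}\frac{\delta_q(A)}{\|A\|}\,\|r^{(0)}\|.$$

Proof. Part 1. Since $v_{m+1}\notin\mathcal K_m$, the vectors $v_1,\dots,v_{m+1}$ are independent. Write $v_{m+1}=\tilde\phi(A)v_1$ with $\deg\tilde\phi=m$. This polynomial is a multiple of the characteristic polynomial of $\tilde H_m$. So the IOM(q) approximation exists exactly when $\tilde\phi(0)\ne0$, and then (3) gives $\|\tilde r^{(m)}\|=\beta/|\tilde\phi(0)|$. Likewise $\|r^{(m)}\|=\beta/|\phi_m(0)|$.

By Lemma 1, $\tilde\phi=\sqrt{1-\theta^2}\,\phi_m+f$, where $f\in\mathcal P_{m-1}$ and $\|f(A)v_1\|=\theta$. The minimality of GMRES gives $|f(0)|\,\|r_G^{(m-1)}\|\le\beta\theta$. Thus $|f(0)|\le\theta t\,|\phi_m(0)|$, which proves both existence and (19).

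For the bound on $t$, write $r^{(m)}=r_G^{(m-1)}-Az$ with $z\in\mathcal K_m$. Since $r_G^{(m-1)}\in\mathcal K_m$ and $r^{(m)}\perp\mathcal K_m$, we have $\pi_mAz=r_G^{(m-1)}$. Hence $\nu\|z\|\le\|r_G^{(m-1)}\|$, while $\|r^{(m)}\|=\|(I-\pi_m)Az\|\le\|A\|\|z\|$.

Part 2. The columns of $\tilde H_n$ have norm at most $\|A\|$. By Cramer's rule and Hadamard's inequality,
$$|e_n^H\tilde y|=\frac{\beta\prod_{j\le q}h_{j+1,j}}{|\det\tilde H_n|}\ge\frac{\beta\gamma(v)}{\|A\|}.$$
So (3) gives $|v^H\tilde r^{(n)}|\ge\beta\gamma(v)\lambda(v)/\|A\|$, whereas $v^Hr^{(n)}=0$. Now apply (9). □

## 4 Choice of q

The rule for choosing $q$ in [7] assumes that $A$ is nearly symmetric. The preceding theorems give a rigorous rule for a class of matrices that can be far from symmetric.

By an analytic arc $\Lambda$ we mean the image of $[0,1]$ under a map $\psi$ that is holomorphic and injective near $[0,1]$. We use two classical results.

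- If a function is holomorphic near a compact set with connected complement, its error of best uniform approximation by polynomials on that set decreases geometrically with the degree [19].
- On a connected compact set of positive capacity, $\max|f'|\le Ck^2\max|f|$ for all $f\in\mathcal P_k$, with $C$ depending only on the set [14].

For normal $A$, the spectral measure of $v_1$ assigns to each eigenvalue the squared norm of the projection of $v_1$ on its eigenspace. The condition on this measure below, and the resulting bound on $\phi_k$, are adapted from the Hermitian case in [3, Lemma 3.3].

**Theorem 5** *For every analytic arc $\Lambda$ there are constants $c,C>0$ with the following property. Let $A$ be normal with spectrum in $\Lambda$, and let $m>q$. Suppose that the spectral measure of $v_1$ gives mass at least $\omega>0$ to every subarc of length $c/m^2$. If $0<\varepsilon\le1/2$ and*
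$$q\ge C\log\frac{m}{\omega\varepsilon},$$
*then $m$ steps of IOM(q) do not break down and $\|V_{m+1}-U_{m+1}\|_F\le\varepsilon$.*

Proof. All constants below depend only on $\Lambda$. On $\Lambda$ the function $\bar z$ coincides with $\overline{\psi(\overline{\psi^{-1}(z)})}$, which is holomorphic near $\Lambda$. Hence $\delta_q(A)\le C_1\sigma^q$ for some $\sigma<1$.

Arc length and chord length on $\Lambda$ are comparable. So the derivative inequality gives
$$|f[z,z']|\le C_2m^2\max_\Lambda|f|\qquad(f\in\mathcal P_m,\ z,z'\in\Lambda).$$
Choose $c$ smaller than both $1/(2C_2)$ and the length of $\Lambda$. Then $|f|\ge\frac12\max_\Lambda|f|$ on some subarc of length $c/m^2$. Consequently
$$\|f(A)v_1\|\ge\tfrac12\sqrt\omega\,\max_\Lambda|f|\qquad(f\in\mathcal P_m).$$
Thus Arnoldi's process does not break down in $m$ steps, and $\max_\Lambda|\phi_k|\le2/\sqrt\omega$ for $k\le m$.

Parts 2 and 3 of Theorem 3 now give
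$$\chi\le2C_2m^{5/2}\omega^{-1/2},\qquad \xi\le2C_1C_2m^3\omega^{-1/2}\sigma^q.$$
Also $\|H\|\le\max_\Lambda|z|$. For a sufficiently large $C$ we therefore have $50\chi\|H\|\xi\le1$ and $\frac32\xi\le\varepsilon$. The result follows from (17). □

If $\omega$ is bounded below by a fixed power of $1/m$, then $q=O(\log(m/\varepsilon))$ suffices. This holds, for example, for equal weights on equally spaced eigenvalues when $N$ is at least a sufficiently large multiple of $m^2$.

Suppose in addition that the convex hull of $\Lambda$ excludes zero. Then Lemma 1 and Theorem 4 show that, for small $\varepsilon$, the residual norms of IOM(q) and FOM have ratio $1+O(\varepsilon)$ through step $m$. Since $\|A-A^H\|$ need not be small here, (2) gives no such conclusion.

## 5 Conclusions and remarks

The loss of orthogonality in IOM(q) is controlled by the distance from $A^H$ to the polynomials in $A$ of degree less than $q$. When the minimal polynomial has degree greater than $q$, that distance is in turn controlled by the worst-case loss at the first truncated step, with a constant independent of the order of $A$. Together these statements strengthen Theorem 2 of [7] and give a quantitative form of the Faber–Manteuffel theorem. For an individual run satisfying the smallness condition of Theorem 3, one linear commutator equation determines the departure from the Arnoldi basis within a factor of three.

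Several questions remain. The constant in (10) is small for large $q$, and we do not claim that its exponent is optimal. The example shows that some dependence on $\gamma_q(A)$ is needed for $\delta_q(A)$. We do not know whether $\rho_q(A)\le C_q\lambda_q(A)$ holds, with $C_q$ depending only on $q$, whenever the minimal polynomial has degree greater than $q$. Finally, the converse uses complex starting vectors even when $A$ is real, and we have not proved a version restricted to real ones.

## References

[1] J.-F. Carpraux, S. K. Godunov and S. V. Kuznetsov, *Condition number of the Krylov bases and subspaces*, Linear Algebra Appl., 248 (1996), pp. 137–160.

[2] T. Chen, *A simple stability analysis of the Lanczos algorithm in finite precision arithmetic*, arXiv:2608.21268, 2026.

[3] T. Chen and T. Trogdon, *Stability of the Lanczos algorithm on matrices with regular spectral distributions*, Linear Algebra Appl., 682 (2024); arXiv:2302.14842.

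[4] A. Deshpande, L. Rademacher, S. Vempala and G. Wang, *Matrix approximation and projective clustering via volume sampling*, Theory Comput., 2 (2006), pp. 225–247.

[5] V. Faber, J. Liesen and P. Tichý, *The Faber–Manteuffel theorem for linear operators*, SIAM J. Numer. Anal., 46 (2008), pp. 1323–1337.

[6] V. Faber and T. Manteuffel, *Necessary and sufficient conditions for the existence of a conjugate gradient method*, SIAM J. Numer. Anal., 21 (1984), pp. 352–362.

[7] Z. Jia, *On IOMs(q): Incomplete orthogonalization methods for large unsymmetric linear systems*, Preprint, University of Bielefeld. Theorem numbers refer to this version; see also [8].

[8] Z. Jia, *On IOM(q): The incomplete orthogonalization method for large unsymmetric linear systems*, Numer. Linear Algebra Appl., 3 (1996), pp. 491–512.

[9] J. Liesen and Z. Strakoš, *On optimal short recurrences for generating orthogonal Krylov subspace bases*, SIAM Rev., 50 (2008), pp. 485–503.

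[10] J. Liesen and P. Tichý, *The worst-case GMRES for normal matrices*, BIT, 44 (2004), pp. 79–98.

[11] J. Liesen and P. Tichý, *Max-min and min-max approximation problems for normal matrices revisited*, Electron. Trans. Numer. Anal., 41 (2014), pp. 159–166.

[12] C. C. Paige, *Accuracy and effectiveness of the Lanczos algorithm for the symmetric eigenproblem*, Linear Algebra Appl., 34 (1980), pp. 235–258.

[13] D. Palitta, M. Schweitzer and V. Simoncini, *Sketched and truncated polynomial Krylov methods: Evaluation of matrix functions*, arXiv:2306.06481, 2023.

[14] Ch. Pommerenke, *On the derivative of a polynomial*, Michigan Math. J., 6 (1959), pp. 373–375.

[15] Y. Saad, *Krylov subspace methods for solving large unsymmetric linear systems*, Math. Comp., 37 (1981), pp. 105–126.

[16] Y. Saad and K. Wu, *DQGMRES: a direct quasi-minimal residual algorithm based on incomplete orthogonalization*, Numer. Linear Algebra Appl., 3 (1996), pp. 329–343.

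[17] V. Simoncini and D. B. Szyld, *The effect of non-optimal bases on the convergence of Krylov subspace methods*, Numer. Math., 100 (2005), pp. 711–733.

[18] K.-C. Toh, *GMRES vs. ideal GMRES*, SIAM J. Matrix Anal. Appl., 18 (1997), pp. 30–36.

[19] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*, 5th Edition, American Mathematical Society, Providence, 1969.
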